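# The Cauchy Point for Conic Constraints: Sufficient Decrease, Convergence, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cauchy point is the first local minimizer, or first critical point, of the objective along the projected-gradient path. Phelps recorded in 1986 that it was open whether gradient projection with such steps works on general convex sets. We show that it does not: for a semialgebraic set in $\mathbb R^3$, a strongly convex quadratic, and suitable starting points, the iterates converge to a nonoptimal point. We also prove two positive results. On $C^2$-cone reducible sets, which include all polyhedra, every cluster point is stationary for every $C^1$ objective. On products of second-order, semidefinite, or other symmetric cones, and for convex objectives with $L$-Lipschitz gradient, the Cauchy point attains the full decrease guaranteed for the step $1/L$. No such estimate holds on general polyhedra, where exponentially many iterations can be needed for a well-conditioned quadratic.

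**Keywords: Cauchy Point, Projected Gradient Method, Second-Order Cone, Curry Steplength.**

**AMS-MSC2010: 90C20, 90C25, 90C52**

## 1 Introduction

Active-set methods for bound-constrained problems commonly begin an iteration by following the projected-gradient path until the objective stops decreasing [7, 9]. Goldberg and Leyffer [13] extend this approach to

$$\min\ q(z)=g^Tz+\tfrac12z^TGz\quad\text{subject to}\quad z\in\mathcal Q=\mathcal Q_{n_1}\times\dots\times\mathcal Q_{n_m},\tag{1}$$

where $\mathcal Q_n=\{w\in\mathbb R^n:\|\bar w\|\le w_n\}$ and $\bar w=(w_1,\dots,w_{n-1})$. Their path is curved, and they finish the search by backtracking when a cone is active away from its apex. They also propose to bring linear constraints into the projection. Both matters raise a question that is independent of how the Cauchy point is computed: on which feasible sets is it a good point?

We consider the minimization of a $C^1$ function $f$ over a closed convex set $\mathcal C\subseteq\mathbb R^N$. For $z\in\mathcal C$ and $d=-\nabla f(z)$, let

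$$p(t)=P_{\mathcal C}(z+td),\qquad \varphi(t)=f(p(t)),\qquad t\ge0.$$

The point $z$ is *stationary* if $p(1)=z$. Both $p$ and $\varphi$ are locally Lipschitz. We call $t>0$ *critical* if there is no $\eta>0$ such that $\varphi'\le-\eta$ almost everywhere on $(t-\eta,t+\eta)$. Local minimizers of $\varphi$ are critical, as are points at which a one-sided derivative is nonnegative.

Fix $\bar t>0$. A *Cauchy step* is a number $t>0$ such that $\varphi$ is nonincreasing on $[0,t]$ and either $t$ is critical or $t\ge\bar t$. We then call $p(t)$ a *Cauchy point*. Whenever they are positive and finite, the following are Cauchy steps:

- the first critical point, which is the steplength of Curry [10];
- the first local minimizer of $\varphi$;
- the last point up to which $\varphi$ does not increase.

The *Cauchy iteration* replaces $z^{(k)}$ by one of its Cauchy points and stops only at a stationary point. Our results hold for every choice of Cauchy step.

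**Earlier Work.** McCormick and Tapia [18] proved convergence with Curry's steplength for orthogonal polyhedra. Phelps [21] proved it for bounded sets with $C^2$ boundary and recorded the general question as open. We know of no later answer. Conn, Gould, and Toint [9] established sufficient decrease at the Cauchy point of a quadratic over a box.

Other step rules are understood on all convex sets, notably backtracking [4, 8, 19] and global minimization along the path [14]. The difficulty with the Cauchy step is that it can be arbitrarily short far from any stationary point. Bolte and Pauwels [5] show that exact line search can produce a nonconvergent sequence for an unconstrained convex function, but the cluster points there are optimal.

**Summary of Results.**

1. *Symmetric cones (Theorem 1).* If $\nabla f$ is $L$-Lipschitz and $\bar t\ge1/L$, the Cauchy point attains the decrease guaranteed for the step $1/L$ when $f$ is convex, and half of it otherwise. The constants do not depend on the number or size of the cones. One weighted trace constraint is allowed.
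2. *Cone-reducible sets (Theorem 2).* Every cluster point of the Cauchy iteration is stationary. This covers all polyhedra, all sets with $C^2$ boundary, and, for $A$ of full row rank, $\{z\in\mathcal Q:Az=b\}$ for almost every $b$.
3. *General convex sets (Theorem 3).* The iteration can converge to a nonoptimal point. In our example the set is semialgebraic, the condition number is arbitrarily close to one, and every step is a nondegenerate local minimizer.
4. *Polyhedra (Theorem 4).* With $O(n)$ variables and inequalities and a condition number below 34, halving the optimality gap can take $\Omega(2^n)$ iterations.

**Outline.** Section 2 collects facts about the path. Sections 3–6 prove the four results in order, and Section 7 concludes.

## 2 The Projected-Gradient Path

For $z\in\mathcal C$ and any $d$, define

$$\nu(t)=z+td-p(t),\qquad h(t)=\langle d,p(t)-z\rangle,\qquad M(t)=\max_{y\in\mathcal C}\Big\{t\langle d,y-z\rangle-\tfrac12\|y-z\|^2\Big\}.$$

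The vector $\nu(t)$ is normal to $\mathcal C$ at $p(t)$, and $\|\nu(t)\|\le t\|d\|$. The maximum is attained only at $p(t)$. Hence $M(t)=th(t)-\frac12\|p(t)-z\|^2\ge0$ and $M'=h$.

**Lemma 1.**

*(i) We have $\|p(t)-z\|^2\le th(t)$. With $\gamma=\|p(1)-z\|$ and $0<t\le1$, we have $\|p(t)-z\|\ge\gamma t$ and $h(t)\ge\gamma\|p(t)-z\|$.*

*(ii) Wherever $p$ is differentiable,*
$$\langle\nu,p'\rangle=0,\qquad\langle p-z,p'\rangle=th',\qquad\|p'\|^2\le h'.$$

*(iii) Let $d=-\nabla f(z)$ and $\omega(t)=\|\nabla f(p(t))-\nabla f(z)\|$. Wherever $p$ is differentiable, $\varphi'\le-\|p'\|^2+\omega\|p'\|$. If $t$ is critical, there are points of differentiability $s_j\to t$ with $\limsup\|p'(s_j)\|\le\omega(t)$.*

*Proof.* (i) The first inequality is $\langle\nu(t),z-p(t)\rangle\le0$. The others follow because $\|p(t)-z\|/t$ is nonincreasing [8, Lemma 2.2].

(ii) The function $s\mapsto\langle\nu(t),p(s)\rangle$ is maximal at $s=t$, which gives both identities. The inequality follows from the firm nonexpansiveness of $P_{\mathcal C}$.

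(iii) Write $\varphi'=-h'+\langle\nabla f(p)-\nabla f(z),p'\rangle$ and use (ii). If $t$ is critical, choose $s_j\to t$ with $\liminf\varphi'(s_j)\ge0$. Every limit $v$ of $\|p'(s_j)\|$ then satisfies $v^2\le\omega(t)v$. $\square$

The critical points form a closed subset of $(0,\infty)$, and $\varphi$ decreases up to the first of them. A Cauchy step therefore exists whenever $\varphi'$ is bounded above by a negative constant almost everywhere near zero.

## 3 Sufficient Decrease over Symmetric Cones

On a box, a variable that reaches a bound stays there, so $h'$ can only decrease. We show that $h'$ also decreases along the curved paths of a symmetric cone. For background on these cones, see [11].

### 3.1 Concavity along the Path

**Lemma 2.** *Let $\mathcal K$ be a symmetric cone and $z\in\mathcal K$. For every $d$, the function $H(t)=\frac12\|P_{\mathcal K}(z+td)\|^2$ has a concave derivative $H'(t)=\langle d,P_{\mathcal K}(z+td)\rangle$ on $(0,\infty)$.*

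*Proof.* The function $H$ is a sum over the irreducible factors, so we consider one factor.

For $\mathcal Q_n$ the proof is elementary. Let $y=z+td$. The set of $t\ge0$ with $y\in\mathcal Q_n$ is an interval containing zero, on which $H''=\|d\|^2$. If $y\in-\mathcal Q_n$ for some $t>0$, then $d\in-\mathcal Q_n$, and $H''=0$ from then on. In between, $r=\|\bar y\|>|y_n|$ and $H=(y_n+r)^2/4$. Since $r^2$ is quadratic in $t$, we have $r'''=-3r'r''/r$, and therefore

$$H'''=\frac{3r''}{2r}(d_nr-y_nr'),\qquad t(d_nr-y_nr')=\frac{y_n\,\bar z^T\bar y}{r}-z_nr\le0.$$

Because $r''\ge0$, and $0\le H''\le\|d\|^2$ throughout, $H''$ is nonincreasing.

For the general case we use two known theorems.

- If $Z\succeq0$ and $D$ are symmetric matrices and $\psi$ is smooth with $\psi'''\ge0$, then $s\mapsto\operatorname{tr}\psi(sZ+D)$ has a nonnegative third derivative (Heinävaara [15]).
- A ternary form that is hyperbolic in the direction $(1,0,0)$ and equals one there is the determinant of a real symmetric pencil whose first coefficient is the identity [16, 17].

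Apply the second theorem to the Jordan determinant $\det(\lambda e-sz-td)$. We obtain $Z\succeq0$ and $D$ such that $z+td$ and $Z+tD$ have the same eigenvalues. Up to a positive factor, $H(t)=\frac12\operatorname{tr}(Z+tD)_+^2$.

Let $\psi_\epsilon(0)=0$ and $\psi_\epsilon'(x)=\frac12(x+\sqrt{x^2+\epsilon^2})$. Set $\Psi_\epsilon(s)=\operatorname{tr}\psi_\epsilon(sZ+D)$ and $H_\epsilon(t)=t^2\Psi_\epsilon(1/t)$. By the first theorem,

$$H_\epsilon'''(t)=-t^{-4}\Psi_\epsilon'''(1/t)\le0.$$

The concave functions $H'_\epsilon$ converge pointwise to $H'$ as $\epsilon\to0$. $\square$

Let $e_\ell$ denote the identity element of the $\ell$th factor of $\mathcal K$. A *trace slice* is a set

$$\{z\in\mathcal K:\langle a,z\rangle=\beta\},\qquad a=(\alpha_1e_1,\dots,\alpha_me_m)\ne0,\quad\alpha_\ell\ge0,\quad\beta>0.$$

For $\mathcal Q$, this is one knapsack constraint on the last components of the blocks. We call $\mathcal C$ *elementary* if it is isometric to a finite product of symmetric cones and trace slices. Besides $\mathcal Q$, examples include boxes, Euclidean balls, the unit simplex, and $\{X\succeq0:\operatorname{tr}X=1\}$.

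**Lemma 3.** *Let $\mathcal C$ be elementary, $z\in\mathcal C$, and $d$ arbitrary. For almost every $t>0$ and all $s\ge t$,*

$$M(s)\le M(t)+(s-t)h(t)+\tfrac12(s-t)^2h'(t).\tag{2}$$

*Proof.* The inequality is preserved by products and isometries. For a cone it follows from Lemma 2, because $M'=h=H'-\langle d,z\rangle$.

Consider a trace slice. The function $y\mapsto\langle a,P_{\mathcal K}(y)\rangle$ is a nonnegative combination of the sums of positive eigenvalues of the blocks. It is convex, and it decreases strictly along $-a$ while it is positive. Hence $p(s)=P_{\mathcal K}(z+sd-\lambda(s)a)$ for a unique multiplier $\lambda(s)$. The function $\lambda$ is semialgebraic, so we may assume that $\lambda$ and $p$ are differentiable at $t$.

Let $c=\lambda(t)/t$. The convex function $s\mapsto\langle a,P_{\mathcal K}(z+s(d-ca))\rangle$ equals $\beta$ at $0$ and at $t$. It is therefore at least $\beta$ for $s\ge t$, which gives $\lambda(s)\ge cs$ there. Thus $t\lambda'(t)\ge\lambda(t)$, and

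$$\tilde z=z+(t\lambda'(t)-\lambda(t))a\in\mathcal K.$$

Set $\tilde d=d-\lambda'(t)a$ and $\mu(s)=\lambda(t)+\lambda'(t)(s-t)$. Relaxing the equality constraint with multiplier $\mu(s)$ gives

$$M(s)\le\tilde M(s):=\tfrac12\|P_{\mathcal K}(\tilde z+s\tilde d)\|^2-s\langle d,z\rangle-\tfrac12\|z\|^2+\beta\mu(s),$$

with equality at $s=t$. Moreover, $P_{\mathcal K}(\tilde z+s\tilde d)=p(s)+o(s-t)$, and $\langle a,p(s)\rangle=\beta$ for all $s$. It follows that $\tilde M'(t)=h(t)$ and $\tilde M''(t)=h'(t)$. By Lemma 2, $\tilde M'$ is concave, which proves (2). $\square$

### 3.2 The Decrease at the Cauchy Point

Suppose that $\nabla f$ is $L$-Lipschitz on $\mathbb R^N$, and let

$$\Delta(z)=\max_{y\in\mathcal C}\Big\{\langle-\nabla f(z),y-z\rangle-\tfrac L2\|y-z\|^2\Big\}=L\,M(1/L).$$

This is the decrease that the usual quadratic upper model guarantees for the step $1/L$.

**Theorem 1.** *Let $\mathcal C$ be elementary, let $\nabla f$ be $L$-Lipschitz, and let $z\in\mathcal C$ be nonstationary. Set $\sigma=1$ if $f$ is convex and $\sigma=\frac12$ otherwise. For almost every $t\in(0,1/L)$,*

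$$\varphi(t)+\sigma(1/L-t)\,\varphi'(t)\le f(z)-\sigma\Delta(z).\tag{3}$$

*Cauchy steps exist. Every critical $t\le1/L$ satisfies*

$$f(z)-f(p(t))\ge\sigma\Delta(z),\tag{4}$$

*and so does every Cauchy step if $\bar t\ge1/L$.*

*Proof.* Let $s=1/L$ and $\tau=s-t$. We evaluate $f$ at the point $y=p(t)+\sigma\tau p'(t)$, which need not be feasible. The upper model at $z$ and Lemma 1(ii) give

$$\begin{aligned}s\,(f(z)-f(y))&\ge s\langle d,y-z\rangle-\tfrac12\|y-z\|^2\\&=M(t)+\tau h(t)+\sigma\tau^2h'(t)-\tfrac12\sigma^2\tau^2\|p'(t)\|^2.\end{aligned}\tag{5}$$

If $f$ is convex, then $f(y)\ge\varphi(t)+\tau\varphi'(t)$. The right-hand side of (5) is at least $M(t)+\tau h+\frac12\tau^2h'$, which is at least $M(s)$ by (2). This proves (3).

For general $f$ we have $f(y)\ge\varphi+\sigma\tau\varphi'-\sigma^2\tau^2\|p'\|^2/(2s)$. With $\sigma=\frac12$, we obtain

$$s\,(f(z)-\varphi-\sigma\tau\varphi')\ge M(t)+\tau h+\tfrac14\tau^2h'\ge\tfrac12M(s).$$

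Since $\Delta(z)>0$, inequality (3) bounds $\varphi'$ by a negative constant near zero, so Cauchy steps exist. At a critical $t<s$, apply (3) along a sequence $t_j\to t$ with $\liminf\varphi'(t_j)\ge0$. This gives (4). Finally, $\varphi(s)\le f(z)-\Delta(z)$, which covers $t=s$ and all longer Cauchy steps. $\square$

The convex bound is attained when $f$ is a quadratic with Hessian $LI$. Note that (4) holds at every critical point up to $1/L$, so a search need not certify that it has found the first one.

### 3.3 Consequences for Two-Phase Methods

Consider a method that computes a Cauchy point $y^{(k)}$ of $z^{(k)}$ and then takes any feasible $z^{(k+1)}$ with $f(z^{(k+1)})\le f(y^{(k)})$. The second step may, for example, be a Newton phase. Let $f^*=\inf_{\mathcal C}f$.

**Corollary 1.** *Let $\mathcal C$ be elementary, let $\nabla f$ be $L$-Lipschitz, and let $\bar t\ge1/L$.*

*(i) $\sum_k\|z^{(k)}-P_{\mathcal C}(z^{(k)}-\nabla f(z^{(k)})/L)\|^2\le4(f(z^{(0)})-f^*)/L$.*

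*(ii) If $f$ is $\mu$-strongly convex, then $f(z^{(k)})-f^*\le(1-\mu/L)^k(f(z^{(0)})-f^*)$.*

*(iii) Consider (1) with $G\succ0$ and solution $z^*$, and suppose that $z^*+\nabla q(z^*)\in\operatorname{int}\mathcal Q$. For all large $k$, each block of $y^{(k)}$ is zero, a nonzero boundary point, or an interior point exactly when the corresponding block of $z^*$ is.*

*Proof.* Parts (i) and (ii) follow from (4) by standard arguments [20]. For (i), Lemma 1(i) gives $\Delta(z)\ge\frac L2\|p(1/L)-z\|^2$. For (ii), test $\Delta(z)$ with $y=z+\frac\mu L(z^*-z)$, where $z^*$ is the minimizer. This gives $\Delta(z)\ge\frac\mu L(f(z)-f^*)$.

(iii) Both sequences converge to $z^*$. Let $g^*=\nabla q(z^*)$, and denote blocks by $[\ell]$. By strict complementarity, it suffices to prove two claims for large $k$: if $g^*[\ell]\ne0$, then $y^{(k)}[\ell]$ is not interior; and if $g^*[\ell]$ is interior, then $y^{(k)}[\ell]=0$.

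For steps $t_k\ge\bar t$, the normal vectors $\nu(t_k)/t_k$ tend to $-g^*$, and both claims follow.

For critical steps, Lemma 1(iii) supplies $s_j\to t_k$ at which $\|p'\|$ is small when $k$ is large. If $p(s_j)[\ell]$ is interior, then $p'[\ell]=d[\ell]$. This is impossible if $g^*[\ell]\neq0$. Next, differentiating $\langle\nu[\ell],p[\ell]\rangle=0$ gives

$$\langle d[\ell],p[\ell]\rangle=\langle p'[\ell],p[\ell]\rangle.$$

If $g^*[\ell]$ is interior, the left-hand side is at most $-c\|p[\ell]\|$ for a fixed $c>0$, so $p(s_j)[\ell]=0$. Both conclusions persist as $j\to\infty$. $\square$

## 4 Convergence over Cone-Reducible Sets

Following Bonnans and Shapiro [6], we call $\mathcal C$ *$C^2$-cone reducible* if near each $z^*\in\mathcal C$ it has the form $\{z:\Xi(z)\in\mathcal K_0\}$. Here $\mathcal K_0$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(z^*)=0$, and $D\Xi(z^*)$ is surjective. Polyhedra and convex bodies with $C^2$ boundary have this property.

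On such sets the path can stall far from a solution. The next lemma restricts where it can do so.

**Lemma 4.** *Let $\mathcal C$ be $C^2$-cone reducible, $z^*\in\mathcal C$, and $R>0$. There are a constant $K$ and a neighborhood $U$ of $z^*$ with the following property. For any path with $\|d\|\le R$, and any $t\le1$ at which $p$ is differentiable and $p(t)\in U$,*

$$|\langle d,p(t)-z^*\rangle|\le K\big(\|p'(t)\|+\|p(t)-z^*\|\big)\,\|p(t)-z^*\|.$$

*Proof.* Append linear coordinates to $\Xi$ to obtain a local $C^2$ diffeomorphism $\Psi$ with $\Psi(z^*)=0$ that maps $\mathcal C$ locally onto a cone. Define the $C^1$ vector field $V(y)=D\Psi(y)^{-1}\Psi(y)$. Differentiating $D\Psi\,V=\Psi$ shows that

$$V(y)=y-z^*+O(\|y-z^*\|^2),\qquad DV(y)=I+O(\|y-z^*\|).$$

For $y\in\mathcal C$ near $z^*$, the curve $s\mapsto\Psi^{-1}(s\Psi(y))$ lies in $\mathcal C$ for $s$ on both sides of $1$. Its velocity at $s=1$ is $V(y)$, so every normal at $y$ is orthogonal to $V(y)$.

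In particular, $\langle\nu(t),V(p(t))\rangle=0$ identically. We differentiate this identity and use $\nu'=d-p'$ and $\langle\nu,p'\rangle=0$ to obtain

$$\langle d,V(p)\rangle=\langle p',V(p)\rangle-\langle\nu,(DV(p)-I)p'\rangle.$$

The claim follows because $\|\nu\|\le R$. $\square$

**Theorem 2.** *Let $\mathcal C$ be closed, convex, and $C^2$-cone reducible, and let $f$ be $C^1$. Then Cauchy steps exist at every nonstationary point, and every cluster point of the Cauchy iteration is stationary.*

*Proof.* Let $z$ be nonstationary. Lemma 4 with $z^*=z$ and Lemma 1(i) show that $\|p'(t)\|$ is bounded away from zero for almost all small $t$. By Lemma 1(iii), $\varphi'$ is then bounded above by a negative constant near zero, so Cauchy steps exist.

Now suppose that $z^*$ is a nonstationary cluster point. Let $d^*=-\nabla f(z^*)$ and $2\gamma=\|P_{\mathcal C}(z^*+d^*)-z^*\|>0$. Choose a ball $B$ around $z^*$ and $0<\tau\le\min\{1,\bar t\}$ so that the following hold for $z\in B\cap\mathcal C$ and $t\le\tau$:

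- $\|p(1)-z\|\ge\gamma$;
- $\|\nabla f-\nabla f(z^*)\|\le\gamma/4$ on the segment from $z$ to $p(t)$.

For these $z$ and $t$, Lemma 1(i) gives

$$\min\{f(z)-f(p(t)),\ \langle d^*,p(t)-z\rangle\}\ \ge\ \tfrac\gamma2\|p(t)-z\|\ \ge\ \tfrac{\gamma^2}2t.\tag{6}$$

The values $f(z^{(k)})$ decrease to $f(z^*)$. Hence only finitely many $k$ have both $z^{(k)}\in B$ and $t_k\ge\tau$. For the remaining $k$ with $z^{(k)}\in B$,

$$\|z^{(k+1)}-z^{(k)}\|\le\tfrac2\gamma\big(f(z^{(k)})-f(z^{(k+1)})\big).$$

As in the trapping argument of [1], start from a late iterate close to $z^*$ and sum this bound. The sequence never leaves $B$, so $z^{(k)}\to z^*$. By (6), $t_k\to0$, and thus $t_k$ is critical for large $k$. Summing (6) once more gives

$$\langle d^*,z^*-z^{(k)}\rangle\ge\tfrac\gamma2\|z^*-z^{(k)}\|>0\qquad\text{for large }k,\tag{7}$$

where $z^{(k)}\ne z^*$ because $f$ decreases strictly.

On the other hand, apply Lemma 4 at the points $s_j\to t_k$ from Lemma 1(iii). Since $\|\nabla f(z^{(k+1)})-\nabla f(z^{(k)})\|\to0$, we obtain

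$$|\langle\nabla f(z^{(k)}),z^{(k+1)}-z^*\rangle|=o(\|z^{(k+1)}-z^*\|).$$

This contradicts (7), because $\nabla f(z^{(k)})\to-d^*$. $\square$

**Corollary 2.** *Let $A$ have full row rank. For almost every $b$, the set $\{z\in\mathcal Q:Az=b\}$ is empty or $C^2$-cone reducible, so that Theorem 2 applies to it.*

*Proof.* Partition $\mathcal Q$ into finitely many smooth manifolds, according to whether each block is zero, a nonzero boundary point, or interior. By Sard's theorem, almost every $b$ is a regular value of $A$ on each manifold.

At a feasible $z^*$, let $\Xi$ consist of $z[\ell]$ for the zero blocks and $z[\ell]_{n_\ell}-\|\overline{z[\ell]}\|$ for the boundary blocks. The kernel of $D\Xi(z^*)$ is the tangent space of the manifold through $z^*$, and $A$ is surjective on it. Hence $(\Xi(z),Az-b)$ is the required map. $\square$

## 5 Convergence to a Nonoptimal Point

We associate with $w=(a,b,c)$ the polynomial

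$$\Pi_w(X)=X^5+aX^2+bX+c=X^5+\langle w,m(X)\rangle,\qquad m(X)=(X^2,X,1).$$

For $0<\gamma\le0.3$, consider

$$\mathcal C=\{w:\Pi_w(X)\ge0\text{ for all }X\ge0\},\qquad f(w)=c-b+\tfrac12\|w\|^2+\gamma ab.\tag{8}$$

The set is closed, convex, and semialgebraic. The condition number of $f$ is $(1+\gamma)/(1-\gamma)$. The origin is feasible but not optimal, since $(0,1,0)\in\mathcal C$ has objective value $-\frac12$.

**Theorem 3.** *For (8) there are starting points from which the Cauchy step $t_k$ is unique at every iteration and the iterates converge to the origin. At each iteration $\varphi$ is smooth on an interval $[0,t_k+\epsilon_k]$ with $\epsilon_k>0$, and*

$$\varphi'<0\ \text{ on }[0,t_k),\qquad\varphi'(t_k)=0,\qquad\varphi''(t_k)>0.$$

*Proof.* The polynomial $\Pi_w$ has a double root at $\xi>0$ exactly when

$$w=B(\xi,a):=(a,\ -5\xi^4-2a\xi,\ 4\xi^5+a\xi^2).$$

In that case $\Pi_w=(X-\xi)^2(X^3+2\xi X^2+3\xi^2X+4\xi^3+a)$. If $a\ge-4\xi^3$, then $w\in\mathcal C$, the vector $-m(\xi)$ is normal to $\mathcal C$ at $w$, and $\kappa:=\Pi_w''(\xi)=20\xi^3+2a$ is positive.

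*Step 1: starting points.* Let $r>0$ be small, and let $\theta$ lie in a compact interval $I\subset(0,\infty)$ to be chosen in Step 4. Set

$$a_0=-\gamma r^2+\theta r^3,\qquad W(r,\theta)=B(\xi_0,a_0)=(a_0,-r,c_0),$$

where $\xi_0\sim(r/5)^{1/4}$ is the unique positive root of $5\xi^4+2a_0\xi=r$. This point is feasible, and $c_0=o(r)$. All order symbols refer to $r\to0$ and are uniform in $\theta\in I$.

The negative gradient at $w=W(r,\theta)$ is

$$d=(d_a,d_b,d_c)=(\gamma r-a_0,\ 1+r-\gamma a_0,\ -1-c_0).$$

Let $\varepsilon=d_a/d_b$. Then $\varepsilon=\gamma r+O(r^3)$ and $a_0+\varepsilon r=\theta r^3+O(r^4)$.

*Step 2: the path.* For $0<\xi\le\xi_0$, we require $p=w+td+\lambda m(\xi)$ to have a double root at $\xi$. This is a linear system for $(t,\lambda)$:

$$\begin{pmatrix}\langle d,m\rangle&\|m\|^2\\ \langle d,m'\rangle&\langle m,m'\rangle\end{pmatrix}\begin{pmatrix}t\\ \lambda\end{pmatrix}=-\begin{pmatrix}\Pi_w(\xi)\\ \Pi_w'(\xi)\end{pmatrix}.\tag{9}$$

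The matrix equals $\left(\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\right)+o(1)$. Thus $t$ and $\lambda$ are smooth in $\xi$, are $O(r)$, and vanish at $\xi_0$.

Write $p=B(\xi,a)$. If $\lambda\ge0$ and $a\ge-4\xi^3$, then $p=P_{\mathcal C}(w+td)$. Eliminating $t$ from the first two coordinates of $p$ gives

$$a(1+2\varepsilon\xi)=a_0+\varepsilon r+\lambda\xi(\xi-\varepsilon)-5\varepsilon\xi^4.\tag{10}$$

Let a dot denote $d/d\xi$. Differentiating the double-root conditions gives $\langle\dot p,m\rangle=0$ and $\langle\dot p,m'\rangle=-\kappa$, where $\dot p=\dot t\,d+\dot\lambda m+\lambda m'$. This is a system for $(\dot t,\dot\lambda)$ with the same matrix as (9). Whenever $\lambda\ge0$ and $\kappa>0$, it yields

$$\dot t=-(\kappa+\lambda)(1+o(1)),\qquad\dot\lambda=-(\kappa+\lambda)(1+o(1)).\tag{11}$$

*Step 3: the range $r\le\xi\le\xi_0$.* Here $\xi>\varepsilon$. Wherever $\lambda\ge0$, equation (10) gives $a\ge-5\varepsilon\xi^4>-4\xi^3$, and then $\dot\lambda<0$ by (11). Since $\lambda(\xi_0)=0$, it follows that $\lambda\ge0$ on the whole range. We are therefore on the projected path, and $t$ increases as $\xi$ decreases.

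By (11) and $d_a\le0.4\,\xi$,

$$\dot a=\dot t\,d_a+\dot\lambda\xi^2+2\lambda\xi\ge-\tfrac12\xi(\kappa+\lambda)+2\lambda\xi\ge-\tfrac12\xi\kappa.$$

Equation (10) also shows that $a=o(\xi)$, so the second coordinate of $p$ is $o(\xi)$ as well. We have $B_\xi=\kappa(0,-1,\xi)$ and $B_a=(1,-2\xi,\xi^2)$. Hence

$$\frac{d}{d\xi}f(p)=\kappa(1+o(1))+2\xi(1+o(1))\,\dot a>0.$$

Thus $\varphi'<0$ on this part of the path.

*Step 4: the range $\xi=rs$ with $s\le1$.* Regard $c_0/r$ as an independent small parameter. By (9) and (10), the quantities $t/r$, $\lambda/r$, $a/r^3$, and $f(p)/r^4$ are rational in $(s,\theta,r,c_0/r)$ and regular at $r=c_0/r=0$. They therefore converge uniformly, together with their $s$-derivatives:

$$\frac tr,\ \frac\lambda r\to1,\qquad\frac a{r^3}\to\alpha_\theta(s):=\theta+s^2-\gamma s,\qquad\frac{f(p)}{r^4}\to\Phi_\theta(s):=5s^4+2s\,\alpha_\theta(s).$$

If $-b$ denotes the negative of the second coordinate of $p$, then also $-b/r^4\to\Phi_\theta(s)$.

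Define $s_0\in(0,0.1]$ by $10s_0^2+2s_0=\gamma$, and let $\theta_0=s_0(\gamma-s_0)>0$. Since $\Phi_\theta'=2(10s^3+3s^2-2\gamma s+\theta)$, direct substitution gives

$$\alpha_{\theta_0}(s_0)=0,\qquad\Phi'_{\theta_0}(s_0)=0,\qquad\Phi_{\theta_0}(s_0)=5s_0^4.$$

For $s\ge s_0$ we also have $\Phi_{\theta_0}''(s)\ge2\gamma$ and $\alpha_{\theta_0}(s)\ge-25s_0^4>-4s^3$.

Choose $s_-$ slightly below $s_0$, and choose $I=[\theta_1,\theta_2]$ with $\theta_0$ in its interior, so that for every $\theta\in I$:

- $\Phi_\theta''>0$ and $\alpha_\theta(s)>-4s^3$ on $[s_-,1]$;
- $\Phi_\theta$ has a minimizer $s(\theta)\in(s_-,1)$ with positive value.

For small $r$, the range $s_-\le s\le1$ then also lies on the projected path, with $\dot t<0$ by (11). On it, $f(p)$ is a function of $s$ with positive second derivative and an interior minimizer $s(\theta)+o(1)$. Together with Step 3, this proves the assertions about $\varphi$ at the point $W(r,\theta)$. The step is $r(1+o(1))<\bar t$, so it is the only Cauchy step.

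*Step 5: iterating.* The Cauchy point $(a^+,-r^+,c^+)$ depends continuously on $(r,\theta)$. With $s=s(\theta)$, it satisfies

$$r^+=r^4(\Phi_\theta(s)+o(1)),\qquad a^+=r^3\big(s(\gamma-2s-10s^2)+o(1)\big),$$

where we used $\Phi_\theta'(s)=0$ to eliminate $\theta$. The function $s(\theta)$ is strictly decreasing. Hence the leading coefficient of $a^+$ is negative at $\theta_1$ and positive at $\theta_2$. For all small $r$, the number

$$\theta^+=\frac{a^++\gamma(r^+)^2}{(r^+)^3}$$

therefore lies below $I$ when $\theta=\theta_1$ and above $I$ when $\theta=\theta_2$. Moreover, $0<r^+\le r/2$. If $\theta^+\in I$, then the Cauchy point is $W(r^+,\theta^+)$.

Fix a small $r$, and regard the parameters $(r^{(k)},\theta^{(k)})$ of the $k$th iterate as functions of $\theta^{(0)}\in I_0=I$. Suppose that they are continuous on a compact interval $I_k$ that $\theta^{(k)}$ maps onto $I$. Then $\theta^{(k+1)}$ is continuous on $I_k$ and takes values on both sides of $I$. It thus maps some compact subinterval $I_{k+1}$ onto $I$.

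Any $\theta^{(0)}\in\bigcap_kI_k$ generates iterates $W(r^{(k)},\theta^{(k)})$ with $r^{(k)}\to0$. These converge to the origin. $\square$

Since $r^{(k+1)}=\Theta((r^{(k)})^4)$, the iteration approaches the wrong point with order four.

## 6 Exponentially Many Cauchy Steps on a Polyhedron

Theorem 2 gives no rate, and no bound polynomial in the problem size is possible. We replace $\mathcal Q_3$ by its polyhedral approximation due to Ben-Tal and Nemirovski [3]. The fact we need is that a regular $2^n$-gon is the coordinate projection of a polytope with $O(n)$ variables and inequalities [3, 12]. Polytopes with exponentially large shadows underlie other lower bounds as well; see, for example, [2].

**Theorem 4.** *There is $c>0$ such that, for every large $n$, there are a polyhedral cone with $O(n)$ variables and inequalities, a strongly convex quadratic with condition number below 34, and a starting point with the following property. No sequence of at most $c\,2^n$ Cauchy steps halves the optimality gap.*

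*Proof.* We first work in $\mathbb R^3$, with $w=(u_1,u_2,y)$ and

$$f(w)=\tfrac12\|u\|^2+2yu_1+\tfrac52y^2-4u_1-6y.$$

The Hessian has eigenvalues $1$ and $3\pm2\sqrt2$. The minimum over $\mathcal Q_3$ is $-5$, attained at $(1,0,1)$. At $w^\circ=(1/\sqrt2,1/\sqrt2,1)$ the value is $-3-\sqrt2$, and $-\nabla f(w^\circ)$ has positive inner product with the outer normal of $\mathcal Q_3$.

Let $\delta=2^{-n}$, and let $\mathcal C_\delta$ be the cone over a regular $2^n$-gon circumscribed about the unit circle. There are a ball $U$ around $w^\circ$, on which $f>-4.5$, and a constant $c_0>0$ with the following property. For all small $\delta$, all $z\in U\cap\partial\mathcal C_\delta$, and $0<t\le1$,

$$\nu(t)\ne0,\qquad\|p(t)-z\|\ge c_0t,\qquad h(t)\ge c_0^2t.\tag{12}$$

The first relation holds because $d$ points out of every facet through $z$. The other two follow from Lemma 1(i), because $w^\circ$ is not stationary for $\mathcal Q_3$.

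Define $\rho(w)=\langle\nabla f(w),w\rangle$ and $s(w)=\|w\|/\sqrt2-1$. A point $w\in\partial\mathcal C_\delta$ near $U$ equals $(1+s)(\hat u,1)+O(\delta^2)$ for a unit vector $\hat u$. Hence

$$\rho(w)=s(1+s)(6+4\hat u_1)+O(\delta^2).\tag{13}$$

Call $z\in U\cap\partial\mathcal C_\delta$ *slow* if $\delta\le s(z)\le3\delta$. At a slow point, $0<\rho(z)\le40\delta$.

Since $\mathcal C_\delta$ is a cone, $\langle\nu,p\rangle=0$. Therefore

$$\|p\|^2-\|z\|^2=2t\langle d,p\rangle-\|p-z\|^2,\qquad\langle d,p\rangle=h(t)-\rho(z).$$

For a slow $z$, any fixed $K$, and $t\le K\delta$, it follows that

$$\|p(t)-z\|=O(\delta),\qquad s(p(t))-s(z)=O(\delta^2),\qquad\rho(p(t))>0.\tag{14}$$

Choose $K_0>40/c_0^2$. By (12), $\langle d,p(t)\rangle>0$ for $K_0\delta\le t\le1$.

During $[K_0\delta,K\delta]$ the path moves a distance of at least $(c_0K-\|d\|K_0)\delta$, while its norm changes by $O(\delta^2)$. Facets have angular width $O(\delta)$. Thus, for a large constant $K$, this part of the path does not lie in one facet.

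The continuous nonzero vector $\nu(t)$ consequently cannot always be a multiple of a facet normal. On some open interval it lies in the relative interior of the normal cone of an edge. There $p(t)$ is the projection of $z+td$ onto the line of that edge, so

$$p'=\frac{\langle d,p\rangle}{\|p\|^2}\,p,\qquad\varphi'=\frac{\langle d,p\rangle\,\rho(p)}{\|p\|^2}>0.$$

Call $t\ge0$ *monotone* if $\varphi$ is nonincreasing on $[0,t]$. We have shown that every monotone step from a slow point is less than $K\delta$. Start on $\partial\mathcal C_\delta$, within $O(\delta)$ of $w^\circ$, with $s=2\delta$. By (14), there is $c>0$ such that the iterates remain slow during any $c/\delta$ monotone steps. For small $\delta$, the optimality gap is initially below $0.6$ and stays above $0.5$.

It remains to reduce the number of inequalities. Fix $\delta$. Let $\mathcal P$ be the cone over a compact extended formulation of the polygon, so that $\mathcal P$ projects onto $\mathcal C_\delta$. Define

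$$\mathcal P_\epsilon=\{(w,\epsilon v):(w,v)\in\mathcal P\}.$$

We minimize $f(w)+\frac12\|v\|^2$ over $\mathcal P_\epsilon$, which leaves the condition number unchanged. The starting point is $(w^{(0)},\epsilon v^{(0)})$, where $(w^{(0)},v^{(0)})\in\mathcal P$ lifts the starting point above.

As $\epsilon\to0$, the projection onto $\mathcal P_\epsilon$ converges to the projection onto $\mathcal C_\delta\times\{0\}$, uniformly on bounded sets. The optimal values converge as well.

Suppose that, for a sequence $\epsilon\to0$, some run of at most $c/\delta$ Cauchy steps halves the gap. If the $k$th iterates converge to $(z,0)$ with $z$ slow, then the corresponding functions $\varphi$ converge locally uniformly. Their limit increases somewhere in $[0,K\delta]$. The $k$th steps are therefore bounded, and along a subsequence they converge to a monotone step from $z$.

By induction on $k$, the runs converge along a subsequence to a run of monotone steps on $\mathcal C_\delta$ that halves the gap. This is a contradiction, so $\mathcal P_\epsilon$ has the required property for all small $\epsilon$. $\square$

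On the cone $\mathcal Q_3$ itself, with the same objective and $\bar t\ge1/L$, Corollary 1 reduces the gap by a factor of at least $1-1/34$ in every iteration.

## 7 Conclusions

We have answered Phelps's question: gradient projection with Curry's steplength can converge to a nonoptimal point, even for a well-conditioned quadratic on a semialgebraic set. Its cluster points are stationary on every $C^2$-cone reducible set. On symmetric cones and their trace slices, the Cauchy point has a sharp, dimension-independent decrease property, so it is a sound first phase for the problem (1) of Goldberg and Leyffer. General linear constraints in the projection can destroy this property, which supports treating them through an augmented Lagrangian.

Some questions remain. Theorem 2 concerns the Cauchy iteration alone, whereas Corollary 1 allows an arbitrary second phase. The starting points in Theorem 3 are specially chosen, and Theorem 4 does not bound the bit length of its data. We also do not know whether cluster points are stationary on $\{z\in\mathcal Q:Az=b\}$ for the exceptional right-hand sides excluded in Corollary 2.
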